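# Dating structural breaks in functional data without shrinking the break

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fully functional break date estimator has two limit laws. A fixed break leads to the maximizer of a two-sided random walk, and a shrinking break to the maximizer of a two-sided Brownian motion. Confidence intervals are built on the second law and are thought to be conservative for that reason. The two laws are compared here for independent Gaussian errors. For every break size and break fraction, the mass of the first law at an integer $k\ge1$ is shown to lie between the values of the density of the second at $k+1$ and $k-1/2$. Consequently the usual plug-in interval, rounded outward, is asymptotically valid for shrinking, fixed and growing breaks in any direction, including directions orthogonal to the noise. Its endpoints are correct to within two observations. Without rounding it can undercover.

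**Keywords:** Change-point analysis; Confidence intervals; Functional data; Gaussian random walk; Total positivity

**MSC 2020:** Primary: 62R10, 60G50; Secondary: 60E15, 62F25

## 1 Introduction

This paper studies what is lost when a break of fixed size is dated with the limit theory for vanishing breaks. Aue et al. (2018) estimated the time of a mean break in functional data by maximizing the norm of the CUSUM process. They derived one limit law for fixed breaks and another for shrinking breaks, and based a confidence interval on the latter. They report that the interval tends to be conservative and attribute this to the shrinking break assumption. Tables D.1 and D.2 of their online supplement show coverage close to one for central breaks, but often below the nominal level for off-center breaks. Does the shrinking break approximation really err on the safe side, and by how much?

Both laws are classical. The fixed break law goes back to Hinkley (1970). Borovkov (1999) and Jandhyala and Fotopoulos (1999) obtained bounds for it. For the symmetric Gaussian case, Fotopoulos et al. (2010) put forward a computable expression, which corresponds to giving the positive part of the maximum of the walk an exponential law and is not used here. The shrinking break law has an explicit density, see Bhattacharya and Brockwell (1976), Yao (1987) and Stryhn (1996). The resulting interval is standard, and Bai (1997) already rounds it outward, but its justification requires the break to vanish. Validity in both regimes has instead been obtained by resampling, for example in Cho and Kirch (2022). No inequality between the two laws that holds for every break size appears to be known.

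The main result supplies such an inequality in both directions for Gaussian errors. If $c$ is the standardized break size, the maxima of the walk and of the Brownian motion differ by a relative amount of order $c$ (Siegmund, 1979). The laws of their locations nevertheless agree to order $c^2$, and their tail quantiles differ by at most two observations however long the interval is. A second result transfers the comparison to the functional estimator with all nuisance parameters estimated. It covers breaks orthogonal to the noise, for which both limit laws of Aue et al. (2018) degenerate.

Section 2 states the results and Section 3 concludes. Proofs are given in Section A, with an analytic lemma deferred to Section B.

## 2 Main results

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2[0,1]$, and consider
$$X_i=\mu+\delta\,\mathbb 1\{i>k^*\}+\varepsilon_i,\qquad i=1,\dots,n.$$
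All parameters may depend on $n$.

**Assumption 2.1.** *The errors are independent, centered Gaussian elements of $L^2[0,1]$ with common covariance operator $C\neq0$. Moreover, $\theta_n=k^*/n\to\theta\in(0,1)$ and $n\|\delta\|^2/\operatorname{tr}C\to\infty$.*

The break date estimator $\hat k$ is the smallest maximizer of $\|U_k\|$ over $1\le k\le n$, where $U_k=\sum_{i\le k}(X_i-\bar X_n)$.

### 2.1 Comparison of the two limit laws

For $\theta\in(0,1)$ and $c>0$, set
$$a=(1-\theta)c,\qquad b=\theta c,\qquad \kappa=2ac,\qquad Q(x)=W(x)-bx^+-ax^-,$$
where $W$ is a two-sided standard Brownian motion and $x^\pm=\max\{\pm x,0\}$. Define the almost surely unique maximizers
$$\xi=\xi_{\theta,c}=\arg\max_{k\in\mathbb Z}Q(k),\qquad \Xi=\Xi_{\theta,c}=\arg\max_{x\in\mathbb R}Q(x).$$
Take $c=\|\delta\|^2/\langle C\delta,\delta\rangle^{1/2}$. Then $\xi$ is the limit of $\hat k-k^*$ for a fixed break, and $\Xi$ is its shrinking break approximation (Aue et al., 2018, Theorems 2.3 and 2.4).

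Note that $\Xi_{\theta,c}$ has the law of $\Xi_{\theta,1}/c^2$ and that $P(\Xi>0)=1-\theta$. By Stryhn (1996), the density of $\Xi$ is
$$p(x)=2b(b+2a)e^{\kappa x}\Phi\big(-(b+2a)\sqrt x\big)-2b^2\Phi(-b\sqrt x),\qquad x>0,\tag{2.1}$$
with $\Phi$ the standard normal distribution function. Reflection interchanges $\theta$ and $1-\theta$, so each statement about positive arguments has a mirror image for negative ones.

**Theorem 2.1.** *For all $\theta\in(0,1)$, all $c>0$ and all integers $k\ge1$,*
$$p(k+1)\le P(\xi=k)\le p(k-\tfrac12).$$

**Corollary 2.1.** *(a) For all integers $k\ge0$,*
$$P(\Xi>k+2)\le P(\xi>k)\le P(\Xi>k).\tag{2.2}$$

*(b) Let $\Xi^\circ$ be $\Xi$ rounded away from zero to an integer. There is a coupling under which $\xi\in\{0,\Xi^\circ\}$ almost surely, and the total variation distance satisfies*
$$d_{\rm TV}(\xi,\Xi^\circ)=P(\xi=0)\le2\theta(1-\theta)c^2.$$

Part (b) gives $E\ell(\xi)\le E\ell(\Xi^\circ)$ for every loss $\ell\ge0$ with $\ell(0)=0$, monotone or not.

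### 2.2 Confidence intervals for breaks of any size and direction

The interval of Aue et al. (2018) is constructed as follows. Split the sample at $\hat k$. Let $\hat\delta$ be the second segment mean minus the first, and let $\hat e_i$ be $X_i$ minus the mean of its segment. Put
$$\hat\theta=\frac{\hat k}n,\qquad \hat C=\frac1n\sum_{i,j=1}^nw\Big(\frac{i-j}h\Big)\hat e_i\otimes\hat e_j,\qquad \hat c^2=\frac{\|\hat\delta\|^4}{\langle\hat C\hat\delta,\hat\delta\rangle}.$$
Here $w$ is symmetric, bounded and compactly supported with $w(0)=1$, and $h\ge1$ is a deterministic bandwidth with $h/n\to0$.

Define $z_\pm(\theta)$ by $P(\pm\Xi_{\theta,1}>z_\pm(\theta))=\alpha/2$ and let $\hat x_\pm=z_\pm(\hat\theta)/\hat c^2$. The interval is $(\hat k-\hat x_+,\hat k+\hat x_-)$. Its outward rounded version is
$$\hat I=\big[\hat k-\lceil\hat x_+\rceil,\ \hat k+\lceil\hat x_-\rceil\big].$$

**Theorem 2.2.** *Let Assumption 2.1 hold and $0<\alpha/2<\min\{\theta,1-\theta\}$. Then, for either choice of sign,*
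$$\limsup_{n\to\infty}P\big(\pm(\hat k-k^*)\ge\hat x_\pm+1\big)\le\frac\alpha2\le\liminf_{n\to\infty}P\big(\pm(\hat k-k^*)>\hat x_\pm-2\big).\tag{2.3}$$
*In particular, $\liminf_{n\to\infty}P(k^*\in\hat I)\ge1-\alpha$.*

Since $\delta$ and $C$ may vary freely with $n$ within Assumption 2.1, the statement is uniform in the size and direction of the break and in the spectrum of the errors. No lower bound on $\langle C\delta,\delta\rangle$ is needed, because $\hat c$ tracks a random effective break size that stays finite when $C\delta=0$. This also identifies the precision of $\hat k$ in the degenerate case.

**Corollary 2.2.** *Let Assumption 2.1 hold with $C$ fixed and $C\delta=0$. If $n\|\delta\|^4\to\infty$, then $P(\hat k=k^*)\to1$. If $n\|\delta\|^4\to0$, then*
$$n\|\delta\|^4(\hat k-k^*)\xrightarrow{\mathcal D}\frac{\Xi_{\theta,1}}{\theta(1-\theta)}\sum_{\ell=1}^\infty\lambda_\ell^2Z_\ell^2,$$
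*where the $\lambda_\ell$ are the eigenvalues of $C$ and the $Z_\ell$ are independent standard normal variables, independent of $\Xi_{\theta,1}$.*

### 2.3 The role of the assumptions

Rounding cannot be omitted. For $\theta=1/2$ and $\alpha=0.05$ one has $z_\pm\approx11.03$. For a fixed break with $c=3.4$, the unrounded interval contains no integer other than $\hat k$, with probability tending to one. Its coverage thus tends to $P(\xi=0)\le\Phi(1.7)^2<0.92$.

The upper bound in (2.2) does not extend to all weakly dependent errors. If $\varepsilon_i=(Z_i-Z_{i-1})\delta/\|\delta\|$, the long-run covariance vanishes and the Brownian approximation is a point mass at zero. The fixed break limit, however, is distributed as the maximizer of $Z_k-\|\delta\|(\theta k^++(1-\theta)k^-)$. By exchangeability, its mass on any given finite set tends to zero with $\|\delta\|$.

Nor does the bound extend to independent errors with polynomial tails, since one large error can move the maximizer far away while $\Xi$ has exponential tails. For breaks of order $n^{-1/2}$, which Assumption 2.1 excludes, see Elliott and Müller (2007).

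## 3 Conclusions

For independent Gaussian errors, the shrinking break approximation is safe once it is rounded outward, and the price is a bounded number of observations. It is not proved here that the shift by two in (2.2) is optimal. The proof also gives
$$P(\xi\ge k)\ge P(\Xi>k)-|p'(k)|/12,\qquad k\ge1,\tag{3.1}$$
which suggests that a shift by one suffices. This is left open.

## A Proofs

### A.1 Proof of Theorem 2.1 and Corollary 2.1

Let $\phi$ be the standard normal density. The kernel $\phi(x-y)$ is strictly totally positive, so the following classical facts apply.

**Theorem A.1** (Kellogg, Gantmacher and Krein; see Karlin, 1968, Chapter 5, and Pinkus, 1996). *For $\Lambda>0$ and $x\in\mathbb R$, let $K_\Lambda g(x)=\int_0^\Lambda\phi(x-y)g(y)dy$.*

*(a) On $L^2[0,\Lambda]$, the operator $K_\Lambda$ has simple eigenvalues $\zeta_0>\zeta_1>\dots>0$. The eigenfunction belonging to $\zeta_i$ changes sign exactly $i$ times in $(0,\Lambda)$.*

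*(b) For continuous $g$, the function $K_\Lambda g$ has no more sign changes on $\mathbb R$ than $g$ has on $[0,\Lambda]$.*

Let $(S_j)$ and $(S_j')$ be independent standard Gaussian random walks, and put
$$\tau=\min\{j\ge1:S_j\le bj\},\qquad H=b\tau-S_\tau,\qquad M=\max_{j\ge0}(S_j'-aj).$$
Let $q(b)=P(S_j<bj\text{ for all }j\ge1)$. With $g_1=\phi$ and $g_{j+1}=K_\infty g_j$, an exponential change of measure gives
$$P(\tau=j,H\in dy)=e^{by-jb^2/2}g_j(-y)\,dy,\qquad y>0.\tag{A.1}$$

The functions $\beta$, $\Psi$ and $L$ used below are defined in Section B. The Spitzer–Baxter identities (Feller, 1971, Chapters XII and XVIII), with the Gaussian expectations evaluated, state that for $s>0$ and $u\ge0$,
$$q(b)=\exp\Big(-\sum_{j\ge1}\frac{\Phi(-b\sqrt j)}j\Big),\qquad Ee^{-uM}=q(a)\exp\Big(\sum_{j\ge1}\frac{e^{j(ua+u^2/2)}}j\Phi\big(-(u+a)\sqrt j\big)\Big),$$
$$1-Ee^{-s\tau-uH}=\exp\Big(-\sum_{j\ge1}\frac{e^{-j(s+ub-u^2/2)}}j\Phi\big(-(u-b)\sqrt j\big)\Big).$$
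Lemma B.1(c) turns these into
$$q(b)=\sqrt2\,b\,e^{-L(0,b)},\qquad Ee^{-uM}=\frac{2a}{2a+u}\,e^{L(-ua-u^2/2,\,u+a)-L(0,a)},\tag{A.2}$$
and, for $s>u^2/2$,
$$1-Ee^{-s\tau-uH}=\frac{u-b+\sqrt{b^2+2s}}{\sqrt2}\,e^{-L(s+ub-u^2/2,\,u-b)}.\tag{A.3}$$

Three lemmas are needed. The first expresses the law of $\xi$ through $\tau$, $H$ and $M$. The second drives the upper bound. The third makes it possible to compare both bounds with $p$.

**Lemma A.1.** *For integers $k\ge1$, $P(\xi=k)=q(b)\,P\big(c(\tau-k)>H+M\big)$.*

*Proof.* The event that $Q(k+j)<Q(k)$ for all $j\ge1$ has probability $q(b)$. It is independent of the walk $S_j=W(k)-W(k-j)$, in terms of which
$$Q(k)-Q(k-j)=S_j-bj+c(j-k)^+.$$
This quantity is positive for $1\le j<\tau$. Positivity at $j=\tau$ forces $\tau>k$. In that case its value at $j=\tau+i$ is
$$c(\tau-k)-H+(S_{\tau+i}-S_\tau+ai).$$
This is positive for all $i\ge0$ exactly when $c(\tau-k)-H$ exceeds $\max_{i\ge0}(S_\tau-S_{\tau+i}-ai)$. The maximum is a copy of $M$ independent of $(\tau,H)$. $\square$

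**Lemma A.2.** *For all $j\ge1$ and $x>0$, $P(H+M<x\mid\tau=j)\le1-e^{-2ax}$.*

*Proof.* Let $H_+$ be the first ascending ladder height of $(S'_j+aj)$. By a change of measure, the ladder height of $(S_j'-aj)$ has the defective law $e^{-2ay}P(H_+\in dy)$. Since $M$ is a geometric sum of such heights,
$$Ee^{-uM}=\frac{q(a)}{1-Ee^{-(u+2a)H_+}}.$$
Let $D$ be independent of $M$ with density proportional to $e^{-2ay}P(H_+>y)$ on $(0,\infty)$. Its Laplace transform is proportional to $(1-Ee^{-(u+2a)H_+})/(u+2a)$. Hence $D+M$ is exponential with rate $2a$. It suffices to show that, given $\tau=j$, the variable $H$ is stochastically larger than $D$.

Let $G$ be the distribution function of $M$, let $Z$ be standard normal, and put $F(x)=e^{ax}EG(x+a+Z)$. Conditioning on the first step of the walk shows that $F(x)=e^{ax}G(x)$ for $x\ge0$. Therefore
$$F=e^{-a^2/2}K_\infty F\quad\text{on }\mathbb R.\tag{A.4}$$
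By the duality lemma (Feller, 1971, Section XII.2), the occupation measure of $-(S_j'+aj)$ before it first becomes negative is $P(M\in dx)/q(a)$. Conditioning on the position before the crossing gives $q(a)P(H_+>y)=EG(-y+a+Z)$. The density of $D$ is thus proportional to $e^{-ay}F(-y)$.

Next, $g_j/F$ is nonincreasing on $\mathbb R$ for every $j$. For $j=1$, this holds because (A.4) gives
$$\frac{F(x)}{\phi(x)}=e^{-a^2/2}\int_0^\infty e^{xy-y^2/2}F(y)\,dy,$$
which increases in $x$. For the induction step, $g_{j+1}(x)/F(x)$ is $e^{a^2/2}$ times the mean of $g_j/F$ under the density proportional to $e^{xy-y^2/2}F(y)$ on $y>0$. These densities increase in likelihood ratio as $x$ grows, so the mean is nonincreasing.

By (A.1), the conditional density of $H$ divided by the density of $D$ is proportional to $e^{cy}g_j(-y)/F(-y)$. This is increasing in $y$, which implies the stochastic ordering. $\square$

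In the following, $\omega(t)=\sqrt{2t-b^2}$, and all integrals in $t$ extend over $(b^2/2,\infty)$. Spectral formulas related to the next lemma were obtained for Lévy processes on a half-line by Kwaśnicki (2011).

**Lemma A.3.** *There is a kernel of nonnegative measures $\nu_t$ on $[0,\infty)$ such that*
$$P(\tau=j,H\in dy)=\int e^{-jt}\nu_t(dy)\,dt,\qquad j\ge2,$$
*and, for almost every $t$ and all $u\ge0$,*
$$\int e^{-uy}\nu_t(dy)=\frac{\omega(t)}{\pi\sqrt2}\,e^{-L(ub-u^2/2-t,\,u-b)}.\tag{A.5}$$

*Proof.* Let $f_i$ be the orthonormal eigenfunctions in Theorem A.1, extended to $\mathbb R$ by $f_i=\zeta_i^{-1}K_\Lambda f_i$. Note that $\zeta_i\le1$. The extension has at most $i$ sign changes on $\mathbb R$, and $i$ of them already occur in $(0,\Lambda)$. Consequently,
$$f_i(0)f_i(-y)\ge0,\qquad y\ge0.\tag{A.6}$$

Let $\Gamma$ be a centered stationary Gaussian process with covariance function $\phi$. By Mercer's theorem, $\Gamma(0)=\sum_if_i(0)\int_0^\Lambda\Gamma f_i$ in mean square. Taking the covariance with $\Gamma(x)$ yields $\phi(x)=\sum_i\zeta_if_i(0)f_i(x)$, uniformly in $x\in\mathbb R$. Hence
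$$K_\Lambda^{j-1}\phi(-y)=\sum_i\zeta_i^jf_i(0)f_i(-y),\qquad j\ge1.$$

Define a measure $\Pi_\Lambda$ on $[0,e^{-b^2/2}]\times[0,\infty)$ by placing the density $e^{by-b^2/2}\zeta_if_i(0)f_i(-y)$ on the line $\zeta=e^{-b^2/2}\zeta_i$, for each $i$. It is nonnegative by (A.6). Its second marginal is $P(\tau=1,H\in dy)$ for every $\Lambda$, so the family is tight. Moreover, $K_\Lambda^{j-1}\phi\uparrow g_j$ as $\Lambda\to\infty$. By (A.1), any weak limit point $\Pi$ satisfies
$$P(\tau=j,H\in dy)=\int\zeta^{j-1}\Pi(d\zeta,dy),\qquad j\ge1.$$

Let $\Pi_u(d\zeta)=\int e^{-uy}\Pi(d\zeta,dy)$. The left-hand side of (A.3) equals $1-\int(e^s-\zeta)^{-1}\Pi_u(d\zeta)$. With this expression, both sides of (A.3) are analytic on $\{|\operatorname{Im}s|<\pi\}\setminus(-\infty,-b^2/2]$, so they agree there.

As $s$ tends to a real point $-t$ from above, the imaginary part of the right-hand side of (A.3) converges locally uniformly in $t$. The limit is $\pi$ times the right-hand side of (A.5) if $t>b^2/2$, and zero otherwise. By Stieltjes inversion, $\Pi_u$ is absolutely continuous on $\{\zeta>0\}$, and its density at $\zeta=e^{-t}$ is the right-hand side of (A.5).

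Mass at $\zeta=0$ does not contribute when $j\ge2$. Disintegrating $\Pi$ over $\zeta>0$ and substituting $\zeta=e^{-t}$ gives the lemma for rational $u$. Continuity extends (A.5) to all $u\ge0$. $\square$

*Proof of Theorem 2.1.* Formula 7.4.11 of Abramowitz and Stegun (1964) states that, for $\gamma,x>0$,
$$\gamma e^{\gamma^2x/2}\Phi(-\gamma\sqrt x)=\frac1\pi\int_0^\infty\frac{\gamma^2e^{-x\omega^2/2}}{\gamma^2+\omega^2}\,d\omega.$$
Apply it in (2.1) with $\gamma=b+2a$ and with $\gamma=b$. Since $(b+2a)^2=b^2+2\kappa$, the substitution $t=(b^2+\omega^2)/2$ gives
$$p(x)=\int e^{-xt}\varrho(t)\,dt,\qquad \varrho(t)=\frac{b\,\omega(t)}{\pi t}\,\frac{\kappa}{\kappa+t}.\tag{A.7}$$

Consider first the upper bound. By Lemma B.1(b),
$$L(0,b)+L(-t,-b)\ge L(-t,b)+L(-t,-b)=\beta(-t)=\log\frac t{e^t-1}.$$
Thus (A.2) and (A.5) with $u=0$ imply
$$q(b)P(\tau=j)\le\int e^{-jt}(e^t-1)\frac{b\,\omega(t)}{\pi t}\,dt,\qquad j\ge2.$$
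Combining this with Lemmas A.1 and A.2 and summing the geometric series leads to
$$\begin{aligned}P(\xi=k)&\le q(b)\sum_{j>k}P(\tau=j)\big(1-e^{-\kappa(j-k)}\big)\\&\le\int e^{-kt}\,\frac{b\,\omega(t)}{\pi t}\,\frac{1-e^{-\kappa}}{1-e^{-\kappa-t}}\,dt=\int e^{-kt}\varrho(t)\,e^{\beta(\kappa+t)-\beta(\kappa)}\,dt.\end{aligned}$$
As $\beta'\le1/2$ on $[0,\infty)$, the last integral is at most $p(k-1/2)$.

For the lower bound, note that $\sum_{j>x}e^{-jt}\ge e^{-xt}/(e^t-1)$ for real $x\ge0$. Lemmas A.1 and A.3, together with the nonnegativity of $\nu_t$, give
$$\begin{aligned}P(\xi=k)&=q(b)\iint E\Big[\sum_{j>k+(y+M)/c}e^{-jt}\Big]\nu_t(dy)\,dt\\&\ge q(b)\int\frac{e^{-kt}}{e^t-1}\,Ee^{-tM/c}\int e^{-ty/c}\nu_t(dy)\,dt.\end{aligned}$$
Insert (A.2) and (A.5) with $u=t/c$. For this value of $u$, one has $2a/(2a+u)=\kappa/(\kappa+t)$, and the first arguments of $L$ in the two transforms coincide:
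$$r:=-ua-u^2/2=ub-u^2/2-t.$$
The lower bound therefore equals $\int e^{-kt}\,t(e^t-1)^{-1}\varrho(t)\,e^{I(t)}dt$, where
$$\begin{aligned}I(t)&=L(r,u+a)-L(r,u-b)-L(0,a)-L(0,b)\\&=\int_{-b}^a\Big[\Psi\Big(\frac{v^2}2-u(a-v)\Big)-\Psi\Big(\frac{v^2}2\Big)\Big]dv.\end{aligned}$$
Since $\Psi$ is decreasing, $I(t)\ge0$. Hence
$$P(\xi=k)\ge\int e^{-kt}\frac t{e^t-1}\varrho(t)\,dt\ge p(k+1),\tag{A.8}$$
where the last step uses $t/(e^t-1)\ge e^{-t}$. $\square$

*Proof of Corollary 2.1 and of (3.1).* By (A.7), $p$ is decreasing and convex on $(0,\infty)$. Theorem 2.1 thus yields
$$\int_{k+1}^{k+2}p(x)\,dx\le P(\xi=k)\le\int_{k-1}^kp(x)\,dx,\qquad k\ge1,$$
and summation proves (a).

Together with its mirror image, the upper bound says that $P(\xi=k)\le P(\Xi^\circ=k)$ for all $k\ne0$. Given $\Xi^\circ=k$, keep this value with probability $P(\xi=k)/P(\Xi^\circ=k)$ and otherwise replace it by zero. The result has the law of $\xi$. Since $P(\Xi^\circ=0)=0$, the total variation distance is $P(\xi=0)=q(a)q(b)$. This is at most $2ab$ by (A.2) and $\Psi>0$, which proves (b).

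Finally, summing the first inequality in (A.8) gives
$$P(\xi\ge k)\ge\int e^{-kt}\,\frac{\varrho(t)}t\Big(\frac{t/2}{\sinh(t/2)}\Big)^2dt.$$
The squared factor is at least $e^{-t^2/12}\ge1-t^2/12$, and (3.1) follows. $\square$

### A.2 Proof of Theorem 2.2 and Corollary 2.2

The proof conditions on the difference of the true segment means, a device familiar from Worsley (1986) and Siegmund (1988). By scale invariance it may be assumed that $\operatorname{tr}C=1$.

Split the sample at $k^*$. Let $\Delta$ be the second segment mean minus the first, and let $e_i$ be $\varepsilon_i$ minus the mean of the errors in its segment. Then
$$X_i-\bar X_n=d_i\Delta+e_i,\qquad d_i=\mathbb 1\{i>k^*\}-(1-\theta_n).$$
All estimators are functions of these centered data. Since the errors are Gaussian, $\Delta$ is independent of $(e_1,\dots,e_n)$. Put
$$N=n\theta_n(1-\theta_n),\qquad s_n^2=\langle C\Delta,\Delta\rangle,\qquad c_n=\|\Delta\|^2/s_n.$$

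The element $\Delta$ is Gaussian with mean $\delta$ and covariance $C/N$. Hence $\|\Delta\|/\|\delta\|\to1$ in probability. Diagonalizing $C$ shows that
$$Ee^{-uNs_n^2}\le\prod_\ell(1+2u\lambda_\ell^2)^{-1/2}\le(1+2u\operatorname{tr}C^2)^{-1/2}.$$
By Markov's inequality, $P(Ns_n^2<\epsilon\operatorname{tr}C^2)\le2\sqrt\epsilon$ for all $\epsilon>0$.

Call a deterministic sequence of values of $\Delta$ *regular* if
$$n\|\Delta\|^2\to\infty\qquad\text{and}\qquad\operatorname{tr}C^2=O(ns_n^2).$$
For each $\epsilon>0$ there are sets containing $\Delta$ with probability at least $1-2\sqrt\epsilon-o(1)$ such that every sequence selected from them is regular. It therefore suffices to prove (2.3) when $\Delta$ is replaced by a regular sequence and $(e_i)$ keeps its law.

The next two lemmas refer to this setting. Constants $K$ may depend on the sequence and may change from line to line. Note that $s_n\le\|\Delta\|$, and hence $nc_n^2\to\infty$. Write $J=\hat k-k^*$.

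**Lemma A.4.** *Along a regular sequence, $c_n^2J=O_P(1)$. Moreover:*

*(a) if $c_n\to0$, then $c_n^2J\xrightarrow{\mathcal D}\Xi_{\theta,1}$;*

*(b) if $c_n\to c\in(0,\infty)$, then $J\xrightarrow{\mathcal D}\xi_{\theta,c}$;*

*(c) if $c_n\to\infty$, then $P(J=0)\to1$.*

*Proof.* For $-k^*<j\le n-k^*$, let
$$\psi_j=\theta_nj^++(1-\theta_n)j^-\in[0,N],\qquad B_j=\sum_{i\le k^*+j}e_i,\qquad V_j=-\langle B_j,\Delta\rangle/s_n.$$
Then $U_{k^*+j}=-(N-\psi_j)\Delta+B_j$ and $B_0=0$. With $\eta_n=1/(2N\|\Delta\|^2)\to0$, the index $J$ maximizes
$$R_j=\frac{\|U_{k^*+j}\|^2-\|U_{k^*}\|^2}{2Ns_n}=-c_n\psi_j\Big(1-\frac{\psi_j}{2N}\Big)+\Big(1-\frac{\psi_j}N\Big)V_j+c_n\eta_n\|B_j\|^2.\tag{A.9}$$

For $j>0$, one has $B_j=T_j-j\bar\varepsilon$, where $T_j=\sum_{i=k^*+1}^{k^*+j}\varepsilon_i$ and $\bar\varepsilon$ is the mean error of the second segment. The martingale $\|T_j\|^2-j$ has variance $2j^2\operatorname{tr}C^2$. The variable $(n-k^*)\|\bar\varepsilon\|^2$ has mean one and variance $2\operatorname{tr}C^2$. Negative $j$ are treated symmetrically. Doob's inequality gives, for all $m>0$,
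$$E\max_{|j|\le m}V_j^2\le Km,\qquad\max_{|j|\le m}\|B_j\|^2\le m(4+Y_m),\tag{A.10}$$
with random variables $Y_m\ge0$ satisfying $EY_m^2\le K\operatorname{tr}C^2$.

By (A.9), $R_j\le-c_n\psi_j/2+|V_j|+c_n\eta_n\|B_j\|^2$. Regularity implies $\eta_n^2\operatorname{tr}C^2\le K/(nc_n^2)$. Thus Chebyshev's inequality shows that, for all large $n$ and all $m\le n$,
$$P\big(R_j\ge0\text{ for some }m<|j|\le2m\big)\le\frac K{mc_n^2}+K\eta_n^2\operatorname{tr}C^2\le\frac K{mc_n^2}.$$
Since $R_J\ge R_0=0$, summing over $m=2^ix/c_n^2$, $i\ge0$, yields $P(c_n^2|J|>x)\le K/x$. This proves tightness and (c).

Removing the segment means from $V_j$ leaves a two-sided standard Gaussian walk $W_j$, and $|V_j-W_j|\le|j|\,O_P(n^{-1/2})$ uniformly in $j$. Using (A.9), (A.10) and $nc_n^2\to\infty$, it follows for each fixed $x$ that
$$\max_{|j|\le x/c_n^2}c_n\big|R_j-(W_j-c_n\psi_j)\big|=o_P(1).$$
Parts (a) and (b) follow from this approximation, tightness, Brownian scaling and the argmax continuous mapping theorem (Kim and Pollard, 1990, Theorem 2.7). $\square$

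**Lemma A.5.** *Along a regular sequence, $\hat\theta\to\theta$ and $\hat c^2/c_n^2\to1$ in probability.*

*Proof.* The first claim holds because $J/n=O_P(1/(nc_n^2))$.

Let $\hat N=\hat k(n-\hat k)/n$, so that $|\hat N-N|\le|J|$. Then
$$\hat\delta=-U_{\hat k}/\hat N=(1+\gamma_n)\Delta+v,\qquad v=-B_J/\hat N,\qquad\gamma_n=O_P\Big(\frac1{nc_n^2}\Big).$$
Lemma A.4 and (A.10) give
$$\|v\|=O_P\Big(\frac1{nc_n}\Big)=O_P\Big(\frac{s_n}{n\|\Delta\|^2}\Big)=o_P(s_n),\qquad\langle v,\Delta\rangle=O_P\Big(\frac{s_n}{nc_n}\Big).$$
Since $\|\Delta\|^2=c_ns_n$, it follows that
$$\frac{\|\hat\delta\|}{\|\Delta\|}\xrightarrow P1,\qquad\frac{\langle C\hat\delta,\hat\delta\rangle}{s_n^2}\xrightarrow P1,\qquad\langle\hat\delta-\Delta,\hat\delta\rangle=O_P\Big(\frac{s_n}{nc_n}\Big).\tag{A.11}$$

It remains to replace $C$ by $\hat C$. Define $\hat d_i$ like $d_i$, with $\hat k$ in place of $k^*$. Then
$$\hat e_i-e_i=d_i(\Delta-\hat\delta)+(d_i-\hat d_i)\hat\delta,\qquad\sum_id_i^2=N,\qquad\sum_i(d_i-\hat d_i)^2\le|J|.$$
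By (A.11), the vector $r$ with entries $\langle\hat e_i-e_i,\hat\delta\rangle/s_n$ has Euclidean norm $|r|=O_P(1)$.

Let $y$ have entries $\langle\varepsilon_i,\hat\delta\rangle/s_n$. Let $\mathsf P$ be the projection of $\mathbb R^n$ that removes the two true segment means, and let $\Omega=(w((i-j)/h))_{i,j}$. Then
$$\langle\hat C\hat\delta,\hat\delta\rangle/s_n^2=(\mathsf Py+r)^\top\Omega(\mathsf Py+r)/n.\tag{A.12}$$
The matrix $\Omega$ has trace $n$, operator norm $O(h)$ and Frobenius norm $\|\Omega\|_F=O(\sqrt{nh})$.

For a deterministic symmetric matrix $A$, set $T_A=\sum_{i,j}A_{ij}\,\varepsilon_i\otimes\varepsilon_j-(\operatorname{tr}A)C$. The Gaussian fourth moment formula gives, for deterministic $f$ and $g$,
$$E\langle T_Af,g\rangle^2\le2\|A\|_F^2\langle Cf,f\rangle\langle Cg,g\rangle.$$
Let $f$ and $g$ equal $\Delta$ or run through an orthonormal basis. This shows that $\langle T_A\Delta,\Delta\rangle/s_n^2$, $\|T_A\Delta\|/s_n$ and the Hilbert–Schmidt norm of $T_A$ are all $O_P(\|A\|_F)$. With $\|v\|=o_P(s_n)$ and (A.11), it follows that
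$$y^\top Ay=(1+o_P(1))\operatorname{tr}A+O_P(\|A\|_F).$$

The matrix $A=\mathsf P\Omega\mathsf P$ has trace $n+O(h)$, so $y^\top\mathsf P\Omega\mathsf Py/n\to1$ in probability. The nonnegative definite matrix $A=\mathsf P\Omega^2\mathsf P$ satisfies $\|A\|_F\le\operatorname{tr}A=O(nh)$, so $|\Omega\mathsf Py|^2=O_P(nh)$. The terms of (A.12) involving $r$ are thus $O_P(\sqrt{h/n}+h/n)$. Hence (A.12) tends to one in probability, and (A.11) completes the proof. $\square$

*Proof of Theorem 2.2.* Consider the upper sign, the other being its mirror image. Fix a regular sequence and pass to a subsequence along which $c_n\to c\in[0,\infty]$. The quantile $z_+$ is continuous at $\theta$ by (2.1), and it is positive there because $\alpha/2<1-\theta$. By Lemma A.5, $c_n^2\hat x_+\to z_+(\theta)$ in probability.

If $c=0$, both probabilities in (2.3) tend to $\alpha/2$ by Lemma A.4(a). If $c=\infty$, they tend to zero and one, respectively, by Lemma A.4(c).

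Let $0<c<\infty$ and $x=z_+(\theta)/c^2$, so that $P(\Xi>x)=\alpha/2$. With probability tending to one,
$$\lceil x\rceil-1<\hat x_+<\lfloor x\rfloor+1.$$
On this event, $J\ge\hat x_++1$ implies $J>\lceil x\rceil$. By Lemma A.4(b) and (2.2), the latter has limiting probability
$$P(\xi>\lceil x\rceil)\le P(\Xi>\lceil x\rceil)\le\alpha/2.$$

On the same event, $J\ge\lfloor x\rfloor-1$ implies $J>\hat x_+-2$. If $x\ge2$, then (2.2) gives $P(\xi\ge\lfloor x\rfloor-1)\ge P(\Xi>\lfloor x\rfloor)\ge\alpha/2$. If $x<2$, then the mirror image of (2.2) gives $P(\xi\ge\lfloor x\rfloor-1)\ge P(\xi\ge0)\ge1-\theta>\alpha/2$. This proves (2.3).

The coverage statement follows because $k^*\notin\hat I$ exactly when $J\ge\hat x_++1$ or $-J\ge\hat x_-+1$. $\square$

*Proof of Corollary 2.2.* If $C\delta=0$, then $Ns_n^2$ has the law of $\sum_\ell\lambda_\ell^2Z_\ell^2$ for every $n$, and
$$c_n^2=(1+o_P(1))\,\frac{\theta(1-\theta)\,n\|\delta\|^4}{Ns_n^2}.$$
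In the first case, $c_n\to\infty$ in probability and Lemma A.4(c) applies conditionally on $\Delta$. In the second case, $c_n\to0$ in probability. By Lemma A.4(a), the conditional law of $c_n^2J$ given $\Delta$ then converges in probability to that of $\Xi_{\theta,1}$. Hence $(c_n^2J,Ns_n^2)$ converges jointly to a pair with independent components, which gives the claim. $\square$

## B Technical lemma

Let
$$\beta(r)=\log\frac r{1-e^{-r}},\qquad\Psi(r)=\frac1{2\pi}\int_{\mathbb R}\beta'\Big(r+\frac{x^2}2\Big)dx,\qquad L(r,y)=\frac{\beta(r)}2+\int_0^y\Psi\Big(r+\frac{v^2}2\Big)dv.$$
The function $\beta$ is analytic on the strip $|\operatorname{Im}r|<2\pi$, with $\beta(0)=0$. Its derivative $\beta'(r)=1/r-1/(e^r-1)$ is $O(1/|r|)$ as $\operatorname{Re}r\to\infty$. Hence $\Psi$ and $L(\cdot,y)$, for $y\in\mathbb R$, are analytic on the same strip and real on the real line.

Part (c) below is a version of the known analytic continuation of the Gaussian Wiener–Hopf factors, see Siegmund (1979) and Chang and Peres (1997).

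**Lemma B.1.** *(a) On $\mathbb R$, both $\beta'$ and $\Psi$ are positive and decreasing, and $\beta'(0)=1/2$.*

*(b) $L(r,y)+L(r,-y)=\beta(r)$. For $y\ge0$, $L(r,y)$ is increasing in $r\in\mathbb R$.*

*(c) If $r>0$ and $y\in\mathbb R$, or if $y>0$ and $r>-y^2/2$, then*
$$\exp\Big(-\sum_{j\ge1}\frac{e^{-jr}}j\Phi(-y\sqrt j)\Big)=\frac{y+\sqrt{y^2+2r}}{\sqrt2}\,e^{-L(r,y)}.$$

*Proof.* Part (a) follows from $\beta''(r)=(2\sinh(r/2))^{-2}-r^{-2}<0$, from $\beta'(r)\to0$ as $r\to\infty$, and from a Taylor expansion at zero.

The identity in (b) is immediate. For $y\ge0$,
$$L(r,y)=\frac1{2\pi}\int_{\mathbb R}\frac{\beta\big(r+y^2(1+x^2)/2\big)}{1+x^2}\,dx,$$
because both sides are continuous in $y$, agree at $y=0$, and have derivative $\Psi(r+y^2/2)$ for $y>0$. Monotonicity in $r$ is therefore inherited from $\beta$.

For (c), let first $r>0$. Expanding $1/(e^r-1)$ in a geometric series gives
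$$\Psi(r)=\frac1{\sqrt{2r}}-\sum_{j\ge1}\frac{e^{-jr}}{\sqrt{2\pi j}}.$$
Both sides of (c) thus have the same logarithmic derivative in $y$, namely $\sum_{j\ge1}e^{-j(r+y^2/2)}/\sqrt{2\pi j}$. Both equal $\sqrt{1-e^{-r}}$ at $y=0$, so they coincide. If $y>0$, then $\Phi(-y\sqrt j)\le e^{-jy^2/2}$. Both sides are then real analytic in $r$ on $(-y^2/2,\infty)$, and the identity extends to that range. $\square$
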